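# The Price of Perturbation-Aware Query Times in Asynchronous Zeroth-Order Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In zeroth-order distributed learning with coupled costs, $m$ agents jointly perturb $n\ge m$ parameters, and each agent measures its own cost asynchronously. We determine what is lost when the choice of the measuring agent may depend on the perturbation currently deployed. We assume that at most one agent queries per instant, that every agent queries once in any $D\ge2m$ instants, and that a query returns a two-point difference on one fresh sample. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $S^2$ a bound on the second moment of the sample gradients. Put $T=L\Delta/\epsilon^2$ and $\alpha=S^2/(m\epsilon^2)$. For $T$ between a polylogarithmic threshold and $\min\{n,S^2/\epsilon^2\}$, the optimal time to find an $\epsilon$-stationary point is, up to logarithms, $nDT\alpha$ if the schedule cannot see the current perturbation and $nDT(\sqrt\alpha+\alpha)$ if it can. Thus reordering truthful measurements can slow every algorithm by nearly $\sqrt m$. The matching algorithm uses scalar messages and common randomness.

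## I. Introduction

### A. Asynchronous learning from cost values

Behmandpoor, Moonen and Patrinos [1] study agents that each control one block of a parameter vector and each observe one cost. All agents perturb their blocks together. An agent measures the resulting change in its cost and sends this scalar to the others. Tang, Ren and Li [2] had analyzed this architecture with synchronous measurements. In [1], each agent decides during the run when to measure, subject only to a bounded gap between measurements. The reported rate for the squared gradient norm is $O(1/\sqrt t)$, up to a smoothing error.

This freedom can help, because agents that measure at different times see different perturbations. It also carries a risk. The perturbation is physically deployed, so it may influence who measures it. The analysis in [1] treats the query times as unrelated to the perturbations, which the bounded-gap condition does not guarantee. We ask how fast any method can be under that condition when this independence fails.

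### B. Lower bounds and adversarial schedules

For a single stochastic objective, two-point methods need $O(n\epsilon^{-4})$ evaluations [3], [4]. Lower bounds for stationarity use chains of hidden directions [5]. Zhang et al. [6] obtained a joint lower bound in dimension and accuracy on balls. The closest result is by Xia and Yuan [7], who prove the global bound $\Omega(nS^2\min\{L\Delta,S^2\}/\epsilon^4)$ in high dimension. At $m$ queries per $D$ instants, it corresponds to our term $nDT\alpha$, which we do not claim as new. Our hard function shares their separation of chain variables from workspace variables.

Alistarh, De Sa and Konstantinov [8] study shared-memory SGD against a scheduler that sees the algorithm's coins. Their lower bound concerns SGD with a fixed stepsize. Dahan et al. [9] treat data-dependent delays. In our lower bound, messages are never delayed and the scheduler never sees the current sample.

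This paper makes the following contributions.

1. We prove that a perturbation-aware scheduler forces time $\widetilde\Omega(nDT\sqrt\alpha)$ in the range stated in the abstract. The bound holds for all randomized protocols, even if every agent queries exactly once per round.
2. We give an estimator that attains the resulting bound up to logarithms, when queries are not simultaneous and the agents share randomness.
3. We conclude that, for $\alpha\le1$, the factor $1/m$ gained by averaging over agents is replaced by $1/\sqrt m$, and the accuracy exponent is three.

## II. System Model

The agents minimize
$$f(\theta)=\frac1m\sum_{\ell=1}^m f_\ell(\theta),\qquad \theta=(\theta_1,\dots,\theta_m)\in\mathbb R^n .$$
Agent $\ell$ controls the nonempty block $\theta_\ell$, so $n\ge m$. Its cost is $f_\ell(\theta)=\mathbb E F_\ell(\theta,\xi)$.

**Assumption 1 (costs).** Every $F_\ell(\cdot,\xi)$ has an $L$-Lipschitz gradient, $\mathbb E\|\nabla F_\ell(\theta,\xi)\|^2\le S^2$ for all $\theta$, and $f(0)-\inf f\le\Delta$.

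Such costs satisfy the Lipschitz, gradient and variance assumptions of [1] with $L^0=G=\sigma=S$.

*Application in resource allocation.* In the use-case of [1], the parameters determine transmit powers. These powers can affect which transmitter obtains a measurement slot, for example through carrier sensing. This motivates our question, although our hard instance is not a wireless model.

## III. Learning Setup

### A. Agent activity

At each instant $t$, the agents deploy a pair $(\theta^t,\tilde\theta^t)$. A scheduler selects an agent $\ell$, or nobody. A fresh sample $\xi$ is then drawn, and the selected agent receives
$$F_\ell(\tilde\theta^t,\xi)-F_\ell(\theta^t,\xi).$$
This is the shared-sample query under which [1] states its $O(1/\sqrt t)$ rate. A minibatch can be regarded as one sample.

**Assumption 2 (query times).** At most one agent queries at each instant. Every agent queries at least once in any $D$ consecutive instants.

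The scheduler knows the costs and the past. It is **aware** if it may also use the pair deployed at the current instant, and **blind** otherwise. Neither kind sees the current sample or the protocol's future randomness.

### B. Message passing

For the upper bounds, a message reaches all agents within $D$ instants, and every agent can update at least once in any $D$ instants. The agents also share a random sequence. This differs from [1], where perturbations stay private.

For the lower bounds, we allow a central controller that sees every reply immediately and may deploy any pair.

## IV. Proposed Distributed Learning

The usual estimator is biased under an aware scheduler. Take $f_1(\theta)=\langle g,\theta\rangle=-f_2(\theta)$ with $g\neq0$, and two consecutive Gaussian perturbations $u,u'$. Give $u$ to agent 1 if $\langle g,u\rangle^2>\|g\|^2$, and to agent 2 otherwise. Give $u'$ to the remaining agent. The average of the two-point estimates has mean $\frac12\mathbb E|Z^2-1|\,g$, where $Z\sim\mathcal N(0,1)$, although $\nabla f=0$.

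Holding a perturbation for a *window* of $D$ instants removes the bias, but explores only one direction per window. Algorithm 1 uses held directions only to estimate the bias. The idea resembles difference estimation in survey sampling [10].

**Algorithm 1 (audited zeroth-order descent).** Start at $\theta=0$. To use a direction $u$, deploy $(\theta,\theta+\mu u)$. In each window, every agent broadcasts its first reply, divided by $\mu$, with its timestamp. Repeat the following $\lceil12T\rceil$ times.

1. *Explore.* For $N$ windows, use a fresh $u_t\sim\mathcal N(0,I)$ at every instant. Let $r_t$, $t\in I_\ell$, be the $N$ scalars sent by agent $\ell$. Set
$$\hat g_0=\frac1{mN}\sum_\ell\sum_{t\in I_\ell}r_tu_t,\qquad W_\ell=I-\frac1N\sum_{t\in I_\ell}u_tu_t^\top .$$
2. *Audit.* For $s=1,\dots,N$, hold a fresh $a_s\sim\mathcal N(0,I)$ for one window. With $r_{\ell s}$ the scalar sent by agent $\ell$, set
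$$\hat g=\hat g_0+\frac1{mN}\sum_{s,\ell}r_{\ell s}W_\ell a_s .$$
3. *Update.* Use two further windows to deliver the messages and set $\theta\leftarrow\theta-\hat g/L$.

Output the starting point of a uniformly random iteration.

The matrices $W_\ell$ are large. However, no assignment of perturbations to agents can align them, so their contributions to the audit variance largely cancel.

## V. Convergence Study

### A. Further definitions

Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad \alpha=\frac{S^2}{m\epsilon^2},\qquad \Lambda=\log\Big(3+\frac{nS}\epsilon\Big).$$
Let $t_{\rm aware}$ be the least time at which some protocol outputs $\hat\theta$ with $\Pr(\|\nabla f(\hat\theta)\|\le\epsilon)\ge2/3$, for all costs and aware schedulers satisfying Assumptions 1 and 2. Define $t_{\rm blind}$ in the same way. The letters $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide such constants.

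### B. Main results

**Theorem 1 (lower bounds).** There is an absolute constant $C_0$ such that, if $D\ge2m$ and
$$C_0\Lambda^2\le T\le\min\{n,S^2/\epsilon^2\},\tag{1}$$
then
$$t_{\rm blind}\ge \frac{c\,nDT\alpha}{\Lambda^3},\qquad t_{\rm aware}\ge\frac{c\,nDT(\sqrt\alpha+\alpha)}{\Lambda^6}.$$
The schedulers use a fixed set of query instants, and each agent queries exactly once per round of $\lfloor D/2\rfloor$ instants.

*Proof.* See Appendices B and C.

The scheduler hides the agents' common gradient behind their individual differences. By rejection sampling, it selects an agent whose individual component cancels the common component along the current perturbation. Each cancellation leaves a trace that later queries can detect. The information in these traces grows quadratically with the number of rounds, which produces $\sqrt\alpha$.

**Theorem 2 (upper bounds).** Let $\epsilon\le S$, $T\ge1$ and $D\ge2$. With sufficiently small $\mu$ and $N=\lceil Cn(\sqrt\alpha+\alpha)\log^2D\rceil$, Algorithm 1 gives
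$$t_{\rm aware}\lesssim nDT(\sqrt\alpha+\alpha)\log^2D .$$
Without the audit, and with $N=\lceil Cn\alpha\rceil$, it gives $t_{\rm blind}\lesssim nDT\alpha$.

*Proof.* See Appendix D.

**Corollary 3 (price of awareness).** Under the conditions of Theorem 1, up to powers of $\Lambda$ and $\log D$,
$$t_{\rm aware}\asymp nDL\Delta\Big(\frac{S}{\sqrt m\,\epsilon^3}+\frac{S^2}{m\,\epsilon^4}\Big),\qquad \frac{t_{\rm aware}}{t_{\rm blind}}\asymp1+\frac{\sqrt m\,\epsilon}{S}.$$

Awareness therefore costs at most logarithmic factors when $\epsilon\le S/\sqrt m$. For the other extreme, let each agent have a fixed number of parameters, and take $T=S^2/\epsilon^2=C\log^2m$ with $m$ large. Polylogarithmically many windows then suffice against a blind scheduler, while an aware one forces $\sqrt m/\operatorname{polylog}(m)$ windows.

## VI. Conclusion

For non-simultaneous queries in the range (1), we have determined up to logarithms how far the running time in the model of [1] can be improved. The answer depends on whether query times can react to perturbations. The lower bounds remain valid if simultaneous queries are allowed, but the upper bounds use their absence. We have not determined the exact logarithms, or the optimal time when the two evaluations use independent samples.

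## Appendix A: Preliminaries

We use the following standard facts.

- **(P1)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector lies farther than $r$ from it with probability at most $e^{-r^2/2}$. A standard Gaussian $n\times k$ matrix has expected operator norm at most $\sqrt n+\sqrt k$.
- **(P2)** If $p$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|\langle p,x\rangle|>1)\le2e^{-d/(2\|x\|^2)}$.
- **(P3)** (Matrix Freedman inequality [11].) Consider a symmetric $d\times d$ matrix martingale starting at zero. Suppose its increments have norm at most $1$ and its predictable quadratic variation has norm at most $s^2$. Its largest eigenvalue ever reaches $r$ with probability at most $d\exp(-r^2/(2s^2+2r/3))$.

The first lemma is a Rademacher–Menshov argument.

**Lemma A.1 (nested subspaces).** Let $V_1\subseteq\dots\subseteq V_A$ be subspaces, and let $a_i\perp V_i$ with $\|a_i\|\le1$. Suppose $\sum_{i<r}\langle a_i,x\rangle^2\le\lambda\|x\|^2$ for all $r$ and all $x\perp V_r$. Then $\|\sum_ia_ia_i^\top\|\le(\lambda+1)(2+\log_2A)^2$.

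*Proof.* Pad the sequence to a length that is a power of two, using zero vectors and taking all further $V_r$ to be the whole space. There are $p\le2+\log_2A$ dyadic lengths. For a dyadic interval $I$, let $x_I$ be the sum of the components of $x$ in $V_{r+1}\cap V_r^\perp$ over $r\in I$.

The indices $r\ge i$ split into at most $p$ dyadic intervals, and $\langle a_i,x\rangle$ is the sum of the corresponding $\langle a_i,x_I\rangle$. Since $x_I\perp V_{\min I}$,
$$\sum_i\langle a_i,x\rangle^2\le p\sum_I\sum_{i\le\min I}\langle a_i,x_I\rangle^2\le p^2(\lambda+1)\|x\|^2.\qquad\blacksquare$$

**Lemma A.2 (selection).** Let $\nu\sim\mathcal N(0,1)$ and $|\beta|\le1$. From $(\nu,\beta)$ one can generate a record $\omega$, containing a decision to accept or reject, such that:

1. the law of $\omega$ does not depend on $\beta$, and acceptance has probability $1/40$;
2. $\nu=\Xi(\omega,\beta)$, where $\Xi$ is $C^1$ in $\beta$, $|\partial_\beta\Xi|\le1$, and $\partial_\beta\Xi=-1$ upon acceptance.

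*Proof.* Let $\varphi$ be the standard normal density and $q(s)=(1-|s|)_+$. On the support of $q(\cdot+\beta)$ we have $\varphi\ge\varphi(2)>1/20$. Accept with probability $q(\nu+\beta)/(40\varphi(\nu))$. Upon acceptance, record $\nu+\beta$, which has density $q$. Upon rejection, record
$$\frac{40}{39}\int_{-\infty}^\nu\Big(\varphi(s)-\frac{q(s+\beta)}{40}\Big)ds,$$
which is uniform on $(0,1)$. In this case implicit differentiation gives $\partial_\beta\Xi=q(\nu+\beta)/(40\varphi(\nu)-q(\nu+\beta))\in[0,1]$. $\blacksquare$

## Appendix B: Hiding One Direction

Consider the following game. Let $v\sim\mathcal N(0,I_d)$, $b=1/(10h)$ and $g_\ell=bv+z_\ell$. A player makes $Q$ adaptive queries $(u,y,y')$, each consisting of three vectors of norm at most one.

For each query, the scheduler chooses an agent $\ell$ that is *pending*, meaning that it has not yet queried in the current round. The player sees $\ell$ and $\langle g_\ell,u\rangle+\mathcal N(0,\rho)$. The game may begin in the middle of a round. The player *wins* if some submitted $y$ or $y'$ has inner product greater than $\|v\|/10$ with $v$.

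**Proposition B.1.** Let $\rho\ge2$, $m\le3d$, $h\ge C\log(d\rho)$ and $d\ge Ch^2$. Every player wins with probability at most $1/10$ in each of the following cases.

- **(i)** All $z_\ell=0$, the order is fixed, and $Q\le cd\rho$.
- **(ii)** The $z_\ell$ are independent $\mathcal N(0,I_d)$ vectors, independent of $v$; $\rho\le m$; the scheduler follows the rule below; and $Q=mN$ for an integer $1\le N\le cd\sqrt{\rho/m}/h^4$.

*Proof.* We first treat (ii). Put
$$\delta=10^{-6},\quad H=\lceil40h\rceil+1,\quad Z=H(N+1)(1+\log m),\quad \eta=\frac{2Z}{\delta d}.$$
Then $Z\lesssim Nh^2$, and $\eta\le1$ for small $c$.

**Step 1: the scheduling rule.** The scheduler maintains a subspace $V$ and a matrix $J\succeq0$, both initially zero. Let $\Pi$ be the projection onto $V^\perp$. It also keeps a *public record*, which includes the player's random seed and everything the player sees.

Given $v$ and the record, the $g_\ell$ will be independent with laws $\mathcal N(\bar g_\ell,\Sigma_\ell)$. Initially $\bar g_\ell=bv$ and $\Sigma_\ell=I$. There are three operations.

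- *Look at $\ell$ along $e$.* Observe $\langle g_\ell,e\rangle+\mathcal N(0,1)$. With $\nu$ the standardized innovation of this observation, update
$$w=\frac{\Sigma_\ell e}{\sqrt{1+e^\top\Sigma_\ell e}},\qquad \bar g_\ell\leftarrow\bar g_\ell+\nu w,\qquad\Sigma_\ell\leftarrow\Sigma_\ell-ww^\top .$$
- *Reveal a unit vector $e\perp V$.* Publish $\langle v,e\rangle$. Observe every $\langle g_\ell,e\rangle$ exactly, condition on these values, and publish only their standardized innovations. Add $e$ to $V$.
- *Test $y$.* If $\Pi y\ne0$, put $e=\Pi y/\|\Pi y\|$ and $x=\langle v,e\rangle$. Publish a flag that is raised with probability $p(x)=\cosh x/(\cosh x+e^{2h})$. If it is raised, reveal $e$.

Fix a $C^1$ function $s$ with $s(x)=x$ for $|x|\le3h$, $|s|\le4h$ and $0\le s'\le1$. Given a query $(u,y,y')$, test $y$ and $y'$. Then repeat the following *attempt* until an agent is scheduled.

1. While some unit $e\perp V$ has $e^\top Je>\eta$, reveal one, chosen by a fixed rule. Then test $u$. Write $\Pi u=\tau e$, where $\tau=\|\Pi u\|$, and $e=0$ if $\tau=0$.
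2. Draw and publish a uniformly random candidate $\ell$ among the $j$ pending agents. Let $J_\ell=\sum e_ie_i^\top$, summed over the earlier attempts with candidate $\ell$. Call $\ell$ *stale* if $e^\top J_\ell e>1/2$.
3. Look at $\ell$ along $e$. Apply Lemma A.2 to the innovation, with
$$\beta=b\,s(\langle v,e\rangle)/\langle w,e\rangle .$$
Use $\beta=0$ instead if $\ell$ is stale, if $e=0$, or if this is the $H$th attempt for the query. Publish $\omega$, and add $ee^\top/j+ww^\top/m$ to $J$.
4. Upon acceptance, or at the $H$th attempt, schedule $\ell$. After the reply, split its noise as $\tau\zeta+\zeta'$, with independent $\zeta\sim\mathcal N(0,1)$ and $\zeta'\sim\mathcal N(0,\rho-\tau^2)$. Treat $\langle g_\ell,e\rangle+\zeta$ as a second look. Enter its innovation in the record just before the reply.

The split in item 4 is sampled conditionally on the total noise, after the agent has been chosen. Thus no decision uses the current noise.

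The covariance $\Sigma_\ell\preceq I$ is public and vanishes on $V$, so $w\perp V$ and $\|w\|\le1$. On $V^\perp$, its inverse is at most the compression of $I+2J_\ell$. For a candidate that is not stale and $e\ne0$, this gives $e^\top\Sigma_\ell e\ge1/2$ and $\langle w,e\rangle\ge2/5$. Hence $|\beta|\le1$, and $\nabla_v\beta$ is a multiple of $e$ of norm at most $5b/2$.

Everything published is generated from $v$, the scheduler's observations and independent randomness. Conversely, those observations can be recovered from $v$ and the record. The asserted Gaussian conditional laws therefore follow by induction. Moreover,
$$\bar g_\ell=bv+\sum_{i:\ \ell_i=\ell}\Xi(\omega_i,\beta_i(v))\,w_i+\text{a public vector},\tag{2}$$
where $i$ indexes attempts. Given $v$ and the preceding record, a reply is Gaussian with variance $\rho-\tau^2\ge\rho/2$. Its mean is $\langle\bar g_\ell,u\rangle$ plus a public number.

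**Step 2: counting and matrix bounds.** There are at most $(H+2)Q\le e^{h/2}$ tests. A test raises its flag with $|x|\le h$ with probability at most $e^{-h}$. By Bessel's inequality, at most $\|v\|^2/h^2$ revealed directions have $|x|>h$. Thus
$$\mathbb E[\text{number of raised flags}]\le d/h^2+1\le\delta d.\tag{3}$$
Call a test *missed* if $|x|>3h$ and its flag is not raised. The expected number of missed tests is at most $2e^{-h/2}$. The expected number of queries that reach attempt $H$ is at most $e^{-h/2}$.

The queries meet at most $N+1$ rounds, so $\sum_i1/j_i\le Z$ and $\operatorname{tr}J\le2Z$. The directions revealed by the while-loop are orthonormal, and each has $e^\top Je>\eta$ for the final $J$. There are at most $\delta d$ of them. Hence the final subspace satisfies
$$\mathbb E\dim V\le2\delta d.\tag{4}$$

Since $\sum_\ell J_\ell\preceq mJ$, at most $2m\eta$ agents are stale at any attempt. Lemma A.1, applied to $w_i$ and to $e_i/\sqrt{j_i}$, gives
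$$\Big\|\sum_iw_iw_i^\top\Big\|\lesssim(m\eta+1)h^2,\qquad\Big\|\sum_i\frac{e_ie_i^\top}{j_i}\Big\|\lesssim h^2.\tag{5}$$
A given agent is the candidate with conditional probability at most $1/j_i$. The second matrix in (5) therefore dominates both the compensator of $J_\ell$ and the predictable quadratic variation of the compensated process. By (P3) and a union bound over agents,
$$\mathbb E\max_\ell\|J_\ell\|\lesssim h^2.\tag{6}$$

**Step 3: the score is small.** At every flag and every reply, take the gradient in $v$ of the logarithm of its conditional probability or density, and apply the current $\Pi$. Let $M$ be the sum of these vectors. They are martingale differences for the filtration generated by $v$ and the record.

A flag contributes conditional second moment $p(1-p)\tanh^2x\le p$. By (3), the flags contribute at most $\delta d$ in total.

A reply contributes at most $(2/\rho)\|\Pi\nabla_v\langle\bar g_\ell,u\rangle\|^2$. We split this gradient using (2).

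The term $bv$ gives $b\tau e$. Unless $\beta$ was set to zero, the current attempt gives $-b\tau s'(\langle v,e\rangle)e$. Their sum has norm at most $b$. It vanishes unless the candidate is stale, the test of $u$ was missed, or this is attempt $H$.

The earlier attempts give a vector of squared norm at most
$$\frac{25}4b^2\,\|J_\ell\|\sum_{i:\ \ell_i=\ell}\langle w_i,u\rangle^2 .$$

Charge these bounds to every attempt, whether or not it succeeds. Average over its $j$ possible candidates, and sum using $\sum_i1/j_i\le Z$, (5) and (6). The replies contribute at most
$$\frac{Cb^2}\rho\big(1+m\eta Z+Zh^4(m\eta+1)\big)\lesssim\frac{N^2mh^6}{\delta d\rho}+\frac{Nh^4}\rho .$$
For small $c$, this contribution is at most $\delta d$. Therefore
$$\mathbb E\|M\|^2\le2\delta d.\tag{7}$$

**Step 4: little of $v$ is revealed.** We integrate by parts, as in the van Trees inequality [12]. Apart from flags, replies and revealed coordinates, each entry of the record has a conditional law that does not depend on $v$. The posterior of $v$ is thus the standard Gaussian measure on the affine subspace fixed by the revealed coordinates, reweighted by the likelihood of the flags and replies. This likelihood is bounded, positive and $C^1$, and its logarithmic gradient grows at most linearly.

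Consider the moment just before a direction $e$ is revealed, and put $x=\langle v,e\rangle$. All earlier projections $\Pi$ fix $e$, and all later ones annihilate it. Hence the derivative of the current log-likelihood along $e$ equals $\langle e,M\rangle$, with $M$ the final sum. Conditionally on the current record, integration by parts gives
$$\mathbb Ex^2=1+\mathbb E[x\langle e,M\rangle],\qquad\text{so}\qquad\mathbb Ex^2\le2+\mathbb E\langle e,M\rangle^2 .$$
Sum over the revealed directions. With $P_V$ the projection onto the final $V$, (4) and (7) give
$$\mathbb E\|P_Vv\|^2\le2\,\mathbb E\dim V+\mathbb E\|M\|^2\le6\delta d .$$

If no test is missed, every submitted $y$ or $y'$ has inner product at most $\|P_Vv\|+3h$ with $v$. A win then requires $\|v\|<\sqrt d/2$ or $\|P_Vv\|\ge\sqrt d/40$. The second event has probability at most $9600\delta<1/100$. The first event and a missed test each have probability below $1/100$ for large $C$. This proves (ii).

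For (i), perform only the tests of $y$ and $y'$, and publish only $\langle v,e\rangle$ when revealing. Bounds (3) and (4) still hold. The replies contribute at most $Qb^2/\rho\le\delta d$ to $\mathbb E\|M\|^2$, so Step 4 applies unchanged. $\blacksquare$

## Appendix C: Proof of Theorem 1

**Step 1: a chain with one key per link.** Let $d=\lfloor n/2\rfloor$, and write points as $(x,y)\in\mathbb R^{n-d}\times\mathbb R^d$. Take orthonormal $p_1,\dots,p_K\in\mathbb R^{n-d}$ and unit vectors $\bar v_1,\dots,\bar v_K\in\mathbb R^d$. Define
$$x_j=\langle p_j,x\rangle,\qquad\hat y=y/\sqrt{1+\|y\|^2},$$
$$\mathcal C_k=\{x:x_j\ge6\ (j<k),\ x_k\le2\},\qquad\chi_k(x)=\big(1-\operatorname{dist}(x,\mathcal C_k)^2\big)_+^2 .$$
The sets $\mathcal C_k$ are convex and at mutual distance at least $4$. Thus the $\chi_k$ have disjoint supports, and their gradients are uniformly bounded and Lipschitz.

Choose a smooth nondecreasing $\psi$ that equals $0$ up to $1/10$, equals $1$ from $1/5$ on, and has $\psi'\le20$. Set
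$$\Gamma(x,y)=\sum_k\chi_k(x)\Big[1+\langle\bar v_k,\hat y\rangle+\psi(\langle\bar v_k,\hat y\rangle)\Big(\frac\pi2+\arctan x_k\Big)\Big].$$
This function is nonnegative. Its value, gradient and smoothness constant are bounded by an absolute constant $A$.

Choose a smooth nondecreasing $a$ that vanishes up to $1$, is constant from $7$ on, and has $a'\ge A+2$ on $[2,6]$. Then $U=\Gamma+\sum_ja(x_j)$ is $C$-smooth, with $0\le U\le CK$ and $\|\nabla U\|\le C_U\sqrt K$ for an absolute $C_U$.

Put $R=20(C_U\sqrt K+1)$. Let $\Omega(x)$ be a fixed smooth nonincreasing function of $\|x\|/R$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Define
$$\Phi(x,y)=\frac1{20}\int_0^{\|x\|}\min\{s,R\}\,ds+\sqrt{1+\|y\|^2}-\Omega(x)U(x,y).$$
Since $R\asymp\sqrt K$, the function $\Phi$ is $C$-smooth, $\|\nabla\Phi\|\lesssim\sqrt K$, and $\Phi(0)-\inf\Phi\lesssim K$. We claim that
$$\|x\|\ge R\ \text{ or }\ x_K\le1\quad\Longrightarrow\quad\|\nabla\Phi(x,y)\|\ge1/10.\tag{8}$$

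If $\|x\|\ge R$, the radial derivative in $x$ is at least $R/20-\|\nabla U\|\ge1$, because $U\ge0$ and $\Omega$ is radially nonincreasing. Now let $\|x\|<R$. If some $x_j\in[2,6]$, then $-\partial_{x_j}\Phi\ge2-6/20$.

Otherwise, let $k$ be the first index with $x_k<2$. Near $x$ we have $\chi_k=1$, and all other $\chi_j$ vanish. Put $s=\langle\bar v_k,\hat y\rangle$ and $r=\sqrt{1+\|y\|^2}$. If $s\ge1/5$, then
$$-\partial_{x_k}\Phi\ge\frac1{1+x_k^2}-\frac{x_k}{20}\ge\frac1{10}.$$
If $s<1/5$, then $\nabla_y\Phi=\hat y-\gamma(\bar v_k-s\hat y)/r$ for some $\gamma\in[1,64]$. There are two cases:

- For $r\le3$, we have $-\langle\nabla_y\Phi,\bar v_k\rangle\ge(1-s^2)/3-s\ge0.12$.
- For $r>3$, we have $\langle\nabla_y\Phi,\hat y\rangle=1-r^{-2}-\gamma sr^{-3}\ge8/9-64/135$.

This proves (8).

**Step 2: the random costs.** We use case (i) of Proposition B.1 for the blind bound, and case (ii) for the aware bound when $\alpha\le1$. For $\alpha>1$, the aware bound follows from the blind one.

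Set $h=C_1\Lambda$, $b=1/(10h)$ and $K=\lfloor c_1T/\Lambda\rfloor$. We choose $C_1$ large, then $c_1$ small, and finally $C_0$ large.

Draw a uniformly random orthonormal frame $(p_k)$. Independently for each $k$, draw $v_k$ and $g_{k\ell}=bv_k+z_{k\ell}$ as in the game. Put $\bar v_k=v_k/\|v_k\|$, $G_{k\ell}=g_{k\ell}/(b\sqrt d)$ and
$$\Phi_\ell=\Phi-\Omega\sum_k\chi_k\,\langle G_{k\ell}-\bar v_k,\hat y\rangle .$$

Fix a small absolute $\delta'>0$. With probability at least $0.99$, all $k,\ell$ satisfy
$$\big|\|v_k\|/\sqrt d-1\big|\le\delta',\qquad\|z_{k\ell}\|\le2\sqrt d,\qquad\Big\|\frac1m\sum_\ell z_{k\ell}\Big\|\le2\sqrt{d/m}.$$
Call such an instance *regular*. On a regular instance, $\Phi_\ell$ is $C\Lambda$-smooth and $\|\nabla\Phi_\ell\|\lesssim\sqrt K+\Lambda$.

In case (ii), $m\ge S^2/\epsilon^2\ge C_0\Lambda^2$. In either case, $\frac1m\sum_\ell G_{k\ell}$ is therefore within $2\delta'$ of $\bar v_k$. For small $\delta'$, the average of the $\Phi_\ell$ has initial gap $O(K)$ and satisfies (8) with $1/20$ in place of $1/10$.

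With $\lambda=C_2\epsilon\Lambda/L$, define
$$F_\ell(\theta,\xi)=21\epsilon\lambda\,\Phi_\ell(\theta/\lambda)+\langle\xi,\theta\rangle,\qquad\xi\sim\mathcal N\Big(0,\frac{S^2}{2n}I\Big).$$
Choose $C_2$, before $c_1$, large enough to give $L$-smoothness. The initial gap is $O(\epsilon^2\Lambda K/L)\le\Delta$. By (1), $\|\nabla f_\ell\|^2=O(\epsilon^2(K+\Lambda^2))\le S^2/2$. Regular instances thus satisfy Assumption 1.

**Step 3: reduction to the game.** Divide time into rounds of $P=\lfloor D/2\rfloor$ instants. In the last $m$ instants of each round, every agent queries once. Any order within the rounds satisfies Assumption 2.

Work in the rescaled variables. Suppose that $\langle\bar v_k,\hat y\rangle\le1/10$, and that either $\|x\|>2R$ or $|x_j|\le1$ for all $j\ge k$. Then
$$\Phi_\ell(x,y)=B_{k\ell}(x,y)-\langle G_{k\ell},\Theta_k(x,y)\rangle,\tag{9}$$
where $B_{k\ell}$ depends only on the vectors of links $1,\dots,k-1$, and
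$$\Theta_k(x,y)=\Omega(x)\Big(1-\sum_{j<k}(6-x_j)_+^2\Big)_+^2\hat y .$$
The map $\Theta_k$ is $C_3$-Lipschitz for an absolute $C_3\ge1$.

Define an *ideal run* with stages $k=1,\dots,K$. In stage $k$, the vectors of the earlier links are known, and queries are answered using (9). The stage ends when a submitted point has $\langle\bar v_k,\hat y\rangle>1/10$, or after $Q$ answers. A query that is not yet answered passes to the next stage.

For a pair of distinct rescaled points $\vartheta,\vartheta'$, put
$$u=\frac{\Theta_k(\vartheta)-\Theta_k(\vartheta')}{C_3\|\vartheta-\vartheta'\|}.$$
Then $\|u\|\le1$. The reply is a known affine function of $\langle g_{k\ell},u\rangle+\mathcal N(0,\rho)$, where
$$\rho=\frac{b^2dS^2}{882\,C_3^2\,n\epsilon^2}\asymp\frac{S^2}{\epsilon^2\Lambda^2}.$$
For identical points, take $u=0$ and discard the game's reply. Each stage is thus an instance of the game, with the two vectors $\hat y$ as the player's guesses, stopped at the first win.

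The general hypotheses of Proposition B.1 follow from (1). In case (ii), we also have $\rho\le S^2/\epsilon^2\le m$. In that case $\Lambda\le2\log n$ and $d\sqrt{\rho/m}\gtrsim\sqrt n$, so the permitted $N$ is at least one. Taking the largest permitted $Q$ gives
$$\frac Qm\asymp\frac{n\alpha}{\Lambda^2}\ \text{ in case (i)},\qquad\frac Qm\asymp\frac{n\sqrt\alpha}{\Lambda^5}\ \text{ in case (ii)}.\tag{10}$$
The scheduler uses the order from Proposition B.1 in each stage, and a fixed order after stage $K$.

During stage $k$, the ideal run has not used $p_k,\dots,p_K$. Each of them is conditionally uniform on the unit sphere of a space of dimension at least $n/4$. Since $R^2\lesssim c_1n/\Lambda$, (P2) shows that a submitted point with $\|x\|\le2R$ has $|x_j|>1$, for a given $j\ge k$, with probability at most $2e^{-c\Lambda/c_1}$.

There are at most $2K^2(Q+1)=e^{O(\Lambda)}$ such checks. For small $c_1$, all of them pass with probability at least $0.99$. On that event, the real and ideal runs coincide throughout the $K$ stages.

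**Step 4: counting stages.** Treat the protocol's output as an extra query, and continue arbitrarily afterwards. The vectors $v_k,z_{k\ell}$ are independent of the ideal history before stage $k$. Hence each stage ends before $Q$ answers with probability at most $1/10$. By Markov's inequality, more than $K/2$ stages give $Q$ answers with probability at least $4/5$.

Suppose the protocol stops at time $t\le P(KQ/2-1)/m$. It has then made at most $KQ/2-1$ queries. With probability at least $0.78$, the instance is regular, all checks pass, and the extra query is answered in some stage $k\le K$. The output then has $\|x\|>2R$ or $x_K\le1$. By Step 2, its gradient norm is at least $21\epsilon/20$.

Averaging yields a regular instance and a scheduler for which the success probability is below $1/3$. The required time is therefore $\Omega(DKQ/m)$. Substituting (10) and $K\asymp T/\Lambda$ proves both bounds. $\blacksquare$

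## Appendix D: Proof of Theorem 2

Condition on the start of an iteration. Put $g_\ell=\nabla f_\ell(\theta)$ and $k=mN$. A transmitted scalar equals $\langle\gamma,u\rangle$, with $\gamma=\nabla F_\ell(\theta,\xi)$, up to an error of at most $L\mu\|u\|^2/2$.

The total effect of these errors on $\hat g$ is at most $L\mu$ times a fixed polynomial in the norms of the Gaussian directions. Its second moment tends to zero with $\mu$, uniformly over instances and schedulers. We omit these errors until the end.

Write $\hat g-\nabla f(\theta)=E_1+E_2$, where
$$E_1=\frac1k\sum_\ell\sum_{t\in I_\ell}\langle\gamma_t-g_\ell,u_t\rangle u_t,\qquad E_2=\frac1k\sum_{s,\ell}W_\ell\big(\langle\gamma_{\ell s},a_s\rangle a_s-g_\ell\big).$$

**Exploration noise.** Samples are drawn after the scheduler's choice, so the summands of $E_1$ are martingale differences. Let $C_\ell$ be the covariance of agent $\ell$'s sample gradient, so that $\operatorname{tr}C_\ell\le S^2$. By convexity, both $Y=u^\top C_\ell u/S^2$ and $Y=\|u\|^2/n$ satisfy $\mathbb Ee^{Y/4}\le\sqrt2$. Their maxima over a window have second moments $O(\log^2D)$. Cauchy–Schwarz gives
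$$\mathbb E\|E_1\|^2\lesssim nS^2\log^2D/k.\tag{11}$$

**Audit variance.** Every agent queries in every audit window. The samples for these first queries can therefore be regarded as drawn in advance, independently of each other, of $a_s$ and of the past. In particular, the contributions of the windows to $E_2$ are martingale differences.

Condition on the exploration, and put $X=\frac1m\sum_\ell W_\ell\otimes\gamma_\ell$ with independent sample gradients $\gamma_\ell$. Tensor norms are Euclidean. For a standard Gaussian $a$, the form $a^\top Ba$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. Given the samples, the vector $\frac1m\sum_\ell\langle\gamma_\ell,a\rangle W_\ell a$ thus has mean $\frac1m\sum_\ell W_\ell\gamma_\ell$ and variance at most $2\|X\|^2$. The variance of that mean is at most
$$\frac1{m^2}\sum_\ell\|W_\ell\|_F^2\,\mathbb E\|\gamma_\ell-g_\ell\|^2\le\mathbb E_\gamma\|X\|^2 .$$
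Consequently,
$$\mathbb E\|E_2\|^2\le3\,\mathbb E\|X\|^2/N.\tag{12}$$

**A bound for all assignments.** Regard $\gamma_\ell$ as a fixed vector of norm at most $S$ in the Hilbert space of square-integrable random vectors. There are at most $D^k$ possible families $(I_\ell)$. Fix one.

By Assumption 2, its $k$ instants are distinct, so their directions form a standard Gaussian $n\times k$ matrix $\mathsf U$. With $\ell(t)$ the agent assigned to $t$, set
$$\mathsf Y(\mathsf U)=\sum_t(u_tu_t^\top-I)\otimes\gamma_{\ell(t)} .$$
For the realized family, $\|\mathsf Y\|^2=k^2\,\mathbb E_\gamma\|X\|^2$. For the fixed family, independence gives $\mathbb E\|\mathsf Y\|^2\le kn(n+1)S^2$. By Markov's inequality and (P1), the set
$$\big\{\mathsf U:\ \|\mathsf Y(\mathsf U)\|\le3n\sqrt k\,S,\ \ \|\mathsf U\|\le4(\sqrt n+\sqrt k)\big\}$$
has measure at least $1/2$.

Suppose $\mathsf U$ is within Frobenius distance $r$ of a point $\mathsf U^0$ of this set. Expand around $\mathsf U^0$, using $\|\sum_tu_t^0\otimes z_t\|\le\|\mathsf U^0\|(\sum_t\|z_t\|^2)^{1/2}$. This gives
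$$\|\mathsf Y(\mathsf U)\|\le S\big(3n\sqrt k+8(\sqrt n+\sqrt k)r+r^2\big).$$
By (P1), the largest such distance $r_*$ over all families satisfies $\Pr(r_*^2>2k\log D+2s)\le e^{-s}$. Hence, for every aware scheduler,
$$\mathbb E\|X\|^2\lesssim S^2(n^2/k+1)\log^2D .$$
Combining this with (11), (12) and $n\ge m$ yields
$$\mathbb E\|\hat g-\nabla f(\theta)\|^2\lesssim S^2\Big(\frac{n^2}{mN^2}+\frac n{mN}\Big)\log^2D.$$

**Blind schedules.** Here $u_t$ is independent of the choice made at time $t$. The vectors $\langle\gamma_t,u_t\rangle u_t-g_\ell$ are then martingale differences, and $\mathbb E\|\hat g_0-\nabla f(\theta)\|^2\le(n+2)S^2/(mN)$.

**Descent.** In both cases, the stated $N$ and a small enough $\mu$ make the mean squared error at most $\epsilon^2/6$. Smoothness gives
$$f(\theta-\hat g/L)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2L}+\frac{\|\hat g-\nabla f(\theta)\|^2}{2L}.$$
Summing over $\lceil12T\rceil$ iterations shows that the output satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2/3$. It is therefore $\epsilon$-stationary with probability at least $2/3$. An iteration lasts at most $(2N+2)D$ instants, and $n\alpha\ge1$. Both time bounds follow. $\blacksquare$
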